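# Nearly Tight Memory Bounds for Online Inference of a Gaussian Random Walk with Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric algorithm of Bhathena, Fattahi, Gómez and Küçükyavuz performs online inference in a Gaussian hidden Markov model with outliers by storing $O(t)$ quadratic pieces at time $t$. We ask how far this memory can be reduced. We treat the scalar model with one observation per step, constant parameters, a flat prior and no sparsity penalty on the states. Let $\kappa\ge1$ be the ratio of measurement variance to step variance, and let $R$ bound the observations in units of the outlier threshold. We prove that every algorithm, even a randomized one, that reports an $\varepsilon$-optimal state for $T$ steps needs $\Omega(R\sqrt\kappa\,\log^2(T/\varepsilon)/\log R)$ bits, provided that $R$ exceeds an absolute constant, $\varepsilon\le R^{-2}$, and $T$ is sufficiently large. No complexity assumption is used. A deterministic pruned version of the parametric algorithm matches this bound within a factor $O(\log^2R)$. For fixed parameters in this range, the optimal memory is therefore $\Theta(\log^2T)$ bits. We also construct bounded data on which the exact parametric cost has $\Omega(T)$ pieces.

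## 1 Introduction

Given a weight $\kappa\ge1$ and observations $y_1,\dots,y_T\in[-R,R]$ that arrive one at a time, we consider at each time $t$ the problem

$$
\min_{x\in\mathbb R^t}\quad \kappa\sum_{u=2}^t(x_u-x_{u-1})^2+\sum_{u=1}^t\min\{(y_u-x_u)^2,\,1\}. \tag{1}
$$

Each truncated term is the minimum of $(y_u-x_u-w_u)^2+z_u$ over $z_u\in\{0,1\}$ and $w_u(1-z_u)=0$. Thus (1) is a convex quadratic problem with indicators over a tree. Its *parametric cost* $f_t(\alpha)$ is the optimal value under the constraint $x_t=\alpha$.

Problem (1) is the main application in Bhathena et al. [1], specialized to one observation per step, constant parameters, a flat prior on $x_1$ and no sparsity penalty on $x$. If the step variance is $\sigma^2$, the measurement variance is $\nu^2$, the outlier penalty is $\lambda$ and the raw observations are bounded by $y_{\max}$, then rescaling gives

$$
\kappa=\frac{\nu^2}{\sigma^2},\qquad R=\frac{y_{\max}}{\nu\sqrt\lambda},\qquad R\sqrt\kappa=\frac{y_{\max}}{\sigma\sqrt\lambda}.
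$$

### 1.1 Online inference with limited memory

The online algorithm of [1] updates $f_t$ after each observation. It is fast in experiments, but its memory guarantee grows linearly with $t$. Without outliers, $f_t$ is a single quadratic and the Kalman filter [8] stores a constant number of coefficients. We determine how much memory the outliers cost.

**Definition 1.** A state $\alpha$ is *$\varepsilon$-optimal* at time $t$ if $f_t(\alpha)\le\min f_t+\varepsilon$. An *$\varepsilon$-filter with $M$ bits* reads the stream once, retains $M$ bits between observations, and outputs an $\varepsilon$-optimal state at every time $t\le T$. It knows $t$ and may perform arbitrary computations. A *randomized* filter also has free access to a random string. It must succeed with probability at least $2/3$ for each fixed stream and time.

Throughout, $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants. Our main result is a lower bound.

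**Theorem 1.** *Let $\kappa\ge1$, $R\ge C$, $0<\varepsilon\le R^{-2}$ and $L=\log(T/\varepsilon)$. Suppose that $L\ge C\log(\kappa R)$ and $T\ge CR\sqrt\kappa\,L$. Then every randomized $\varepsilon$-filter uses at least*

$$
c\,\frac{R\sqrt\kappa}{\log R}\,\log^2\frac T\varepsilon
$$

*bits. This holds even if its output only has to lie within distance $1$ of an $\varepsilon$-optimal state.*

Some condition on $T$ is necessary, since a short stream can be rounded and stored whole. The bound is nearly attained.

**Theorem 2.** *Let $\kappa\ge1$, $R\ge2$, $0<\varepsilon\le1$ and $L'=\log(\kappa RT/\varepsilon)$. There is a deterministic $\varepsilon$-filter with $O(R\sqrt\kappa\,\log R\cdot L'^2)$ bits. Its number of arithmetic operations per observation is polynomial in $R$, $\kappa$ and $L'$.*

Under the hypotheses of Theorem 1, the two bounds differ by a factor $O(\log^2R)$. For fixed $R$ they agree, and the optimal memory is $\Theta(\sqrt\kappa\log^2(T/\varepsilon))$. The exact parametric cost behaves differently.

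**Theorem 3.** *For all $\kappa\ge1$ and $T\ge C\sqrt\kappa$, there is a stream of length at most $T$ with values in $[0,C]$ for which $f_t$ has at least $cT$ pieces at each of $cT$ times $t$. This remains true if a prior term $\kappa_0x_1^2$ with sufficiently small $\kappa_0>0$ is added.*

The prior term makes the Hessian positive definite, as [1] requires. Hence the quadratic running time in [1] is attained on its own application, with constant parameters and bounded data.

### 1.2 Related work

Gómez [6] studied outlier detection for a Wiener process by mixed-integer conic optimization. Liu et al. [9] solved quadratic problems with indicators over paths in quadratic time, and Bhathena et al. [1] extended this to trees. A later paper [2] treats bounded treewidth and obtains linear time under volume-growth and margin assumptions.

Approximate decision diagrams are available for banded matrices [7] and other sparse matrices [5]. Their guarantees rest on a decay rate governed by the condition number of the Hessian. In (1) that number is unbounded as $T$ grows, even with a proper prior, as slowly varying directions with $w=-x$ show. Theorem 2 needs neither a margin nor a bounded condition number. Chen et al. [4] study the statistical accuracy of filtering under corruptions, which is a different question. We know of no earlier memory lower bound for (1).

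Several of our tools are borrowed. Merging hypotheses that agree on the recent past is classical in tracking [11], and is used for indicator problems in [2,7]. That a step adds only a constant number of pieces comes from [1]. The lattice argument in Section 3.3 follows Topkis [12]. Our information argument uses augmented indexing [10], together with a comparison of information and explained variance in the spirit of Braverman, Garg and Woodruff [3]. The new ingredients are the streams of Section 3 and the counting bound of Section 4.

### 1.3 Preliminaries and notations

Logarithms are to base 2. Put $\psi(r)=\max\{1-r^2,0\}$, which is 2-Lipschitz. The *energy* of a path $x$ is $\kappa\sum_u(x_u-x_{u-1})^2$. Its *gain* is $\sum_u\psi(y_u-x_u)$ minus its energy. Then $V_t(\alpha)=t-f_t(\alpha)$ is the largest gain of a path ending at $\alpha$.

We use two elementary facts. Moving a distance $d$ in $j$ steps takes energy at least $\kappa d^2/j$. Projecting a path onto an interval containing all observations does not decrease its gain.

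For $S\subseteq\{1,\dots,t\}$, define $p_{t,S}(\alpha)$ like $f_t(\alpha)$, but charge $(y_u-x_u)^2$ for $u\in S$ and $1$ for $u\notin S$. Thus $S$ is the set of accepted observations, and $f_t=\min_Sp_{t,S}$. A *piece* of $f_t$ is a maximal interval of positive length on which it equals one quadratic. We write $\operatorname{osc}$ for the maximum minus the minimum over $[-R,R]$. The next lemma is proved in Appendix A.

**Lemma 1.** *Let $R\ge1$. We have $p_{t,S}(\alpha)=a\alpha^2-2b\alpha+d$, where $(a,b,d)$ is obtained from $(0,0,0)$ by applying, for $u=1,\dots,t$,*

$$
(a,b,d)\mapsto\Big(\frac{\kappa a}{a+\kappa},\ \frac{\kappa b}{a+\kappa},\ d-\frac{b^2}{a+\kappa}\Big)+
\begin{cases}(1,y_u,y_u^2)&u\in S,\\(0,0,1)&u\notin S.\end{cases} \tag{2}
$$

*The coefficients satisfy $0\le a\le2\sqrt\kappa$, $|b|\le aR$ and $0\le d\le tR^2$. If $S$ and $S'$ agree after some time $u$ and contain at least $k$ times later than $u$, then*

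$$
\operatorname{osc}(p_{t,S}-p_{t,S'})\le32\sqrt\kappa R^2\exp\big(1-k/(2\sqrt\kappa)\big).
$$

## 2 Dynamic programming over streams

With $f_0=0$, the recursion of [1] becomes

$$
f_t(\alpha)=\min\{(y_t-\alpha)^2,1\}+\min_\xi\{f_{t-1}(\xi)+\kappa(\alpha-\xi)^2\}. \tag{3}
$$

The smallest minimizer $\xi$ is nondecreasing in $\alpha$. While it stays in one piece, the second term is a single quadratic, because the quadratic of that piece majorizes $f_{t-1}$ everywhere. The first term has two breakpoints. Hence each step adds at most two pieces.

**Example 1.** Suppose the observations stay at $0$ for a long time and then jump to $R$. A path that makes the transition in $j$ steps, rejecting the observations on the way, pays about $\kappa R^2/j+j$. This is smallest at $j=R\sqrt\kappa$.

The example suggests that about $R\sqrt\kappa$ observations can be undecided at once. Exponential forgetting suggests that about $L$ such layers matter at accuracy $\varepsilon/T$, with about $L$ significant bits per observation. This is only a heuristic. A lower bound must make all those bits separately recoverable from a state estimate. An upper bound must handle paths that reject long stretches of data and so forget nothing.

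Section 3 proves Theorems 1 and 3. Section 4 proves Theorem 2.

## 3 Lower bounds

Our streams visit $m$ levels in turn and spend about $\sqrt\kappa$ steps at each. Every level then behaves as a separate chain. On each chain we place observations that are on the verge of being rejected. A later observation decides how many of them are accepted, and thereby reads them one at a time.

Assume that $R$ exceeds a large absolute constant, and set

$$
q=\lceil\sqrt\kappa\rceil,\quad n=4q,\quad D=1000,\quad m=\lfloor R/D\rfloor,\quad s=\frac{\kappa}{(m-1)n+1}.
$$

Then

$$
n\le8\sqrt\kappa,\qquad \frac1R\le\frac{\sqrt\kappa}{8m}\le s\le\frac q{2m},\qquad \frac\kappa{mn}\ge\frac s2. \tag{4}
$$

In particular, $q$ exceeds every fixed multiple of $s$ used below.

**Definition 2.** A *burst* is a vector in $[0,10]^n$ whose first $3q$ entries are zero. A *word* $w$ is a sequence of bursts. Its value is

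$$
G(w)=\max_x\ \sum_u\psi(w_u-x_u)-\sum_u\kappa_u(x_{u+1}-x_u)^2,
$$

where $\kappa_u=s$ between consecutive bursts and $\kappa_u=\kappa$ inside a burst. The empty word has value $0$. By projection, the maximum is attained with all $x_u\in[0,10]$. A *maximizer* always means one of this kind.

Write $P(\theta)=(0,\dots,0,\theta)$ and $Z=P(0)$.

**Lemma 2.**

1. *Every maximizer has all coordinates below $9$. In particular, it gains nothing from entries equal to $10$.*
2. *We have $0\le G(w)+G(w')-G(ww')\le100s$. If $w$ ends with $Z^\ell$ and $w'$ begins with $Z^\ell$, the upper bound improves to $100s\,4^{-\ell}$.*
3. *If $w$ ends with $Z\,P(\theta)\,Z^\ell$ and $0\le\theta\le1/4$, every maximizer is at most $1/4$ at the position of $\theta$.*

Fix integers $J\ge1$ and $\ell\ge0$, and put $N=qJ$. For $y\in[0,10]^N$, let $F(y)$ consist of $J$ bursts whose last $q$ entries together list $y$. Define the *data block*

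$$
A(y,\theta)=Z^\ell\,F(y)\,Z\,P(\theta)\,Z^\ell,
$$

and set

$$
\theta_j=\frac j{RN},\qquad \omega=\frac{m^{-2(J+2)}}{3\sqrt\kappa},\qquad g_0=\frac\omega{RN}.
$$

Our first proposition stores $N$ arbitrary small numbers in a data block. The choice $\theta=\theta_j$ reads the $j$-th number and is unaffected by the later ones.

**Proposition 1.** *For all $g_1,\dots,g_N\in(0,g_0)$ there is $y\in[0,10]^N$, with $y_j$ depending only on $g_1,\dots,g_j$, such that the functions*

$$
H_j(\theta)=G\big(A((y_1,\dots,y_j,10,\dots,10),\theta)\big)
$$

*satisfy, for $j=1,\dots,N$,*

$$
H_j=H_{j-1}\ \text{ on }[0,\theta_{j-1}],\qquad H_j(\theta_j)=H_{j-1}(\theta_j)+g_j.
$$

*Moreover, $H_j$ is nondifferentiable at some point of $(\theta_{j-1},\theta_j)$.*

We call $y$ the *encoding* of $g$. It follows that $H_N=H_j$ on $[0,\theta_j]$, so

$$
H_N(0)=H_0(0),\qquad H_N(\theta_j)=H_{j-1}(\theta_j)+g_j. \tag{5}
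$$

Next we combine words into a stream.

**Definition 3.** Let $w^0,\dots,w^{m-1}$ have $r$ bursts each. Their *staircase* is a stream of $r$ rounds. Round $\rho$ lists, for $i=0,\dots,m-1$, the $\rho$-th burst of $w^i$ shifted by $iD$. These shifted bursts form *level* $i$. Let $G_i(\rho)$ be the value of the first $\rho$ bursts of $w^i$. The words are *balanced* if $|G_i(\rho)-G_{i'}(\rho)|\le1000s$ for all $i,i'$ and all $\rho<r$.

**Proposition 2.** *At the end of the staircase of balanced words, $\max V=\max_iG(w^i)$. If $V(\alpha)\ge\max V-s$, then some $i$ satisfies $|\alpha-iD|\le D/4$ and $G(w^i)\ge V(\alpha)$.*

Lemma 2 and Proposition 1 are proved in Section 3.3, and Proposition 2 in Section 3.4.

To keep words balanced, we use *correction blocks* $Z^\ell P(v)Z^\ell$ with $v\in[0,10]$. Assign nominal value $3q$ to each burst of $F(y)$, nominal value $n-\frac12$ to the middle burst of a correction block, and nominal value $n$ to every other burst. The *excess* of a word is its value minus the sum of its nominal values.

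**Lemma 3.** *Let $y$ be an encoding or $(10,\dots,10)$, and let $0\le\theta\le1/R$. Then $A(y,0)$ has excess $0$, and $A(y,\theta)$ has excess in $[-2/R,2/R]$. Every number in $[-3/R,3/R]$ is the excess of a correction block. All prefixes of these blocks have excess in $[-3s,103s]$.*

*Proof.* Lemma 2(1) and (5) give the first claim, and Lipschitz continuity gives the second. The zero path shows that every prefix and suffix of $A(y,\theta)$ has excess at least $-\theta^2\ge-s$. By Lemma 2(2), a prefix therefore has excess at most $2s+s+100s$.

The excess of a correction block varies continuously from $\frac12$ at $v=0$ to $-\frac12$ at $v=10$. When such a block is cut in two, one part consists of copies of $Z$ and has excess $0$. Lemma 2(2) bounds the excess of the other part. ∎

### 3.1 Exact inference

*Proof of Theorem 3.* Fix $R$ to be a sufficiently large absolute constant and take $\ell=0$. Choose the largest $J$ with $t:=mn(J+2)\le T$, so that $N=\Omega(T)$. Let $y$ be any encoding. Take $w^{m-1}=A(y,\theta)$, and take $A((10,\dots,10),10)$ for every other word.

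For $0\le\theta\le1/R$, these words are balanced by Lemma 3. The other words have excess $-1$. By Proposition 2, the optimal gain of the staircase is $H_N(\theta)$, which has at least $N$ points of nondifferentiability.

Only the last observation depends on $\theta$. If $f_{t-1}$ is the minimum of $K$ distinct quadratics, then (3) shows that the optimal cost is the minimum of $K$ quadratics in $\theta$ and one constant. Distinct quadratics meet at most twice, so this lower envelope has at most $2K$ breakpoints. Hence $K\ge N/2$. Since a step adds at most two pieces, $\Omega(N)$ of the preceding parametric costs also have $\Omega(N)$ pieces.

Finally, each quadratic needed in $f_{t-1}$ lies strictly below all different ones at some point. The coefficients depend continuously on $\kappa_0$, so at least $N/2$ distinct quadratics are still needed for small $\kappa_0>0$. ∎

### 3.2 Approximate inference

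A single data block changes the optimal gain by very little. When $\varepsilon$ is larger than this change, we repeat the construction until the changes add up.

*Proof of Theorem 1.* Set

$$
\Lambda=\lfloor L/16\rfloor,\qquad J=\Big\lfloor\frac\Lambda{4\log m}\Big\rfloor,\qquad \ell=\lceil L\rceil,\qquad \delta=4^{-\Lambda}.
$$

We have $m^{-2J}\ge2^{-\Lambda/2}$. Since $L\ge C\log(\kappa R)$, it follows that $J\ge1$ and $2^{-\Lambda}<\min\{g_0,R^{-2}\}$. Put

$$
K=(m-1)N\Lambda=\Omega(R\sqrt\kappa\,L^2/\log R).
$$

We show that the filter needs $M=\Omega(K)$ bits.

*Epochs.* An epoch uses $K$ independent uniform signs $\beta_{ijh}\in\{\pm1\}$, with $1\le i<m$, $1\le j\le N$ and $1\le h\le\Lambda$. Order them by increasing $i$, then increasing $j$, then decreasing $h$. Level $i\ge1$ uses the encoding of

$$
g_{ij}=\delta\Big(1+\sum_{h=1}^\Lambda2^{h-2}(1+\beta_{ijh})\Big)\in(0,2^{-\Lambda}],\qquad j=1,\dots,N.
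$$

Level $0$ uses $(10,\dots,10)$.

The epoch also has a *query* $(i,j,k)$, independent of the signs. Call the signs preceding $\beta_{ijk}$ *revealed*, and define

$$
U=\delta\sum_{h\le k}2^{h-2}\beta_{ijh}.
$$

Then $U$ has sign $\beta_{ijk}$, and $\delta/2\le|U|\le2^{-\Lambda}$.

Every level receives a data block followed by a correction block. Level $i$ uses $\theta=\theta_j$, and the others use $\theta=0$. By (5), the excess of the data block on level $i$ is $U$ plus a number determined by the query and the revealed signs. That number has absolute value at most $3/R$, and we choose the correction block to cancel it. On the other levels both blocks have excess $0$.

The first $\ell+J$ rounds of the epoch depend only on its signs. The remaining rounds depend only on its query and revealed signs.

*The final test.* Concatenate $E$ independent epochs, with queried levels $i_e$ and numbers $U_e$. Put

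$$
X_i=\sum_{e:\,i_e=i}U_e.
$$

Choose a test level $i^*\ge1$. Append $Z^\ell Z$ on levels $0$ and $i^*$, and $Z^\ell P(10)$ on the others. The staircase has length $O(ER\sqrt\kappa\,L)$, which will be at most $T$.

By Lemma 2(2), the junctions between complete blocks on a level cost at most $100sT4^{-\ell}\le\varepsilon$ in total. Call the outcome *good* if all partial sums of every $X_i$ have absolute value at most $1/R$. In a good outcome, Lemmas 2(2) and 3 show that each proper prefix has excess of absolute value at most $107s$. The words are therefore balanced.

Up to a deduction in $[0,\varepsilon]$, their excesses are $0$ on level $0$, $X_{i^*}$ on level $i^*$, and $X_i-1$ on the other levels. Suppose that the outcome is good and $|X_{i^*}|>2\varepsilon$. By Proposition 2, every $\varepsilon$-optimal final state is within $D/4$ of $i^*D$ if $X_{i^*}>0$, and within $D/4$ of $0$ otherwise. A point within distance $1$ of such a state therefore determines the sign of $X_{i^*}$.

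Run a constant number of independent copies of the filter and take a majority. Using $M'=O(M)$ bits, we obtain a sign $\chi$ that is wrong with probability at most $10^{-3}$ in each such outcome.

*Information.* Let $\Sigma_e$ be the memory after the first $\ell+J$ rounds of epoch $e$. Let $\Pi_e$ consist of the random string together with the queries, revealed signs and memories $\Sigma$ of epochs $1,\dots,e$. The memory at the end of epoch $e$ is determined by $\Pi_e$.

For a fixed epoch, let $I_{ijh}$ be the mutual information between $\beta_{ijh}$ and $\Sigma_e$, conditional on the preceding signs and $\Pi_{e-1}$. The chain rule gives

$$
\sum_{i,j,h}I_{ijh}\le M'. \tag{6}
$$

For a uniform sign $\beta$ and any side information $W$, Pinsker's inequality gives $\mathbb E\big[\mathbb E[\beta\mid W]^2\big]\le2I(\beta;W)$. Hence, conditional on the query being $(i,j,k)$, every $h\le k$ satisfies

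$$
\mathbb E\big[\mathbb E[\beta_{ijh}\mid\Pi_e]^2\big]\le2\sum_{h'=h}^kI_{ijh'}. \tag{7}
$$

*Case 1: $\varepsilon\le2^{-L/2}$.* Use one epoch, which fits because $T\ge CR\sqrt\kappa L$. Fix any query $(i,j,k)$ and take $i^*=i$. Every outcome is good, and $|U|\ge\delta/2>2\varepsilon$. Thus $\mathbb E[\chi\beta_{ijk}]\ge1/3$, and (7) gives $I_{ijk}\ge1/18$. By (6), $M'\ge K/18$.

*Case 2: $\varepsilon>2^{-L/2}$, so that $T>2^{L/2}$.* In each epoch, choose the query $(i,j,k)$ with probability $\pi4^{-k}$, where $\pi$ is the normalizing constant. Choose $i^*$ uniformly and independently.

Put $W_e=\mathbb E[U_e\mid\Pi_e]$. Conditional on the query $(i,j,k)$, the Cauchy–Schwarz inequality and (7) give

$$
\mathbb E W_e^2\le\delta^2\,2^{k-1}\sum_{h\le k}2^{h-2}\cdot2\sum_{h'=h}^kI_{ijh'}\le\delta^2\,2^{k-1}\sum_{h'\le k}2^{h'}I_{ijh'},
$$

whereas $\mathbb EU_e^2\ge\delta^24^{k-2}$. Averaging over the query and using (6) yields $\mathbb EW_e^2\le\pi\delta^2M'$ and $\mathbb EU_e^2\ge\pi\delta^2K/16$. Therefore

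$$
\mathbb EW_e^2\le\frac{16M'}K\,\mathbb EU_e^2. \tag{8}
$$

Each $X_i$ with $i\ge1$ has variance $v^2=E\cdot\mathbb EU_1^2/(m-1)$. Choose the smallest $E$ for which $v\ge100R^{-2}$. Since $\delta/2\le|U_e|\le R^{-2}$, we have $v\le101R^{-2}$ and $E\le2/\delta^2\le2^{1+L/4}$. The stream thus has length at most $T$.

By Kolmogorov's maximal inequality, the outcome fails to be good with probability at most $mv^2R^2\le10^{-3}$. The summands of $X_i$ are independent, centered and bounded by $v$. So $\mathbb EX_i^4\le4v^4$, and Hölder's inequality gives $\mathbb E|X_i|\ge v/2$. Outside an event of probability $0.002$, either $\chi$ is the sign of $X_{i^*}$ or $|X_{i^*}|\le2\varepsilon$. Consequently,

$$
\mathbb E[\chi X_{i^*}]\ge v/2-4\varepsilon-2v\sqrt{0.002}\ge v/3.
$$

On the other hand, $\Pi_E$ is determined by $\Pi_e$ and fresh independent randomness. Hence $\mathbb E[X_i\mid\Pi_E]=\sum_e\mathbf 1_{i_e=i}W_e$. The terms are martingale differences, because $\mathbf 1_{i_e=i}U_e$ is centered and independent of $\Pi_{e-1}$. As $\chi$ is determined by $(\Pi_E,i^*)$, inequality (8) gives

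$$
\mathbb E[\chi X_{i^*}]\le\Big(\frac1{m-1}\sum_e\mathbb EW_e^2\Big)^{1/2}\le v\sqrt{16M'/K}.
$$

Thus $M'\ge K/144$. ∎

**Remark 1.** Neither real-valued data nor an improper prior is essential. Rounding observations toward zero to multiples of $\varepsilon/(8T)$ changes $f_t$ by at most $\varepsilon/4$. Adding $\kappa_0x_1^2$ with $\kappa_0\le\varepsilon/(2R^2)$ raises $f_t$ by at most $\varepsilon/2$ on $[-R,R]$. An $(\varepsilon/2)$-filter for either variant therefore yields an $\varepsilon$-filter for (1).

### 3.3 Properties of words

*Proof of Lemma 2.* (1) Suppose a maximizer reaches $9$ in some burst. If it stays at or above $1$ there, it gains at most $q$ within that burst. Otherwise it spends energy at least $64\kappa/n\ge n$ there, and gains at most $0$. Resetting the burst to zero gains at least $3q$, and its two junctions cost at most $200s$. This is an improvement, a contradiction.

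(2) Dropping the junction shows that $G(ww')\le G(w)+G(w')$. Joining two maximizers costs at most $100s$.

Now let $x$ maximize a word ending with $Z^\ell$. If that is the whole word, then $x=0$. Otherwise, let $z_0$ be the coordinate just before these bursts, and $z_j$ the last coordinate of the $j$-th one. The path is nonincreasing from $z_0$ onward, since after any increase we could improve it by capping the later coordinates. Its loss after $z_j$ is thus at least $n\min\{z_{j+1}^2,1\}$, whereas jumping to zero loses $sz_j^2$. By (4), $z_{j+1}\le z_j/2$. Hence $z_\ell\le10\cdot2^{-\ell}$. The same argument applies at the start of $w'$, which gives the improved bound.

(3) If a maximizer exceeded $1/4$ throughout the burst $Z$ preceding $P(\theta)$, resetting that burst would improve it by at least $n/16-200s>0$. So it is at most $1/4$ somewhere in this burst. All later entries of the word lie in $[0,1/4]$. Capping the later coordinates at $1/4$ is therefore a strict improvement unless it changes nothing. ∎

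The next lemma shows that the influence of an entry of $F(y)$ does not decay too quickly. Let $\mathcal L$ be the Laplacian of the weighted path underlying a data block, so that $x^\top\mathcal Lx=\sum_u\kappa_u(x_{u+1}-x_u)^2$. The inverse of the irreducible Stieltjes matrix $I+\mathcal L$ is entrywise positive.

**Lemma 4.** *If $o$ is a position in $F(y)$ and $p$ is the position of $\theta$, then $(I+\mathcal L)^{-1}_{po}\ge\omega$.*

*Proof.* Let $z$ be column $o$ of the inverse. For $u\ge o$ put $r_u=\kappa_u(z_u-z_{u+1})/z_u$, with $r_u=0$ at the last position. Row $u+1$ of the linear system gives

$$
\frac{z_u}{z_{u+1}}=1+\frac{1+r_{u+1}}{\kappa_u},\qquad r_u=\frac{\kappa_u(1+r_{u+1})}{\kappa_u+1+r_{u+1}}.
$$

We have $\kappa_u\le\kappa$ and

$$
\frac{\kappa(1+\sqrt\kappa)}{\kappa+1+\sqrt\kappa}\le\sqrt\kappa, \tag{9}
$$

so $0\le r_u\le\sqrt\kappa$ by backward induction. The same holds to the left of $o$. Row $o$ now gives $z_o\ge1/(3\sqrt\kappa)$.

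Across one burst and one junction, $z$ decreases by a factor of at most

$$
(1+2/\sqrt\kappa)^n(1+2\sqrt\kappa/s)\le e^{16}(1+16m)\le m^2.
$$

The positions from $o$ to $p$ meet at most $J+2$ bursts. ∎

*Proof of Proposition 1.* Suppose that $y_1,\dots,y_{j-1}$ have been chosen, and let $o$ be the position of $y_j$. Let $\Gamma(a,\theta)$ be the change in $H_{j-1}(\theta)$ when the entry $10$ at $o$ is replaced by $a$. This function is continuous and vanishes at $a=10$. It is nonnegative by Lemma 2(1).

Let $y_j$ be the largest $a\in[0,10]$ such that $\max_{0\le\theta\le\theta_j}\Gamma(a,\theta)\ge g_j$. If $x$ is any maximizer for $H_{j-1}(\theta)$ with $0\le\theta\le\theta_j$, then $a=x_o+\sqrt{1-g_j}<10$ qualifies. So $y_j$ exists, and every such $x$ satisfies

$$
y_j-x_o\ge1/2. \tag{10}
$$

Write $\Gamma(\theta)=H_j(\theta)-H_{j-1}(\theta)$. By continuity, its maximum on $[0,\theta_j]$ is exactly $g_j$.

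**Claim.** *If $\theta\in(0,\theta_j)$, $\Gamma(\theta)>0$, and both $H_j$ and $H_{j-1}$ are differentiable at $\theta$, then $\Gamma'(\theta)\ge\omega$.*

Let $x$ and $x'$ be maximizers for $H_{j-1}(\theta)$ and $H_j(\theta)$, and let $\Phi$ be the gain without the $\psi$-term at $o$. Then $x$ maximizes $\Phi$. It follows that $\psi(y_j-x'_o)$ is positive and at least $\psi(y_j-x_o)$. With (10), this gives $x'_o\ge x_o$.

The function $\Phi$ is a sum of univariate terms and nonnegative multiples of products $x_ux_{u+1}$. It is therefore supermodular:

$$
\Phi(x\vee x')+\Phi(x\wedge x')\ge\Phi(x)+\Phi(x').
$$

So $\Phi(x\vee x')\ge\Phi(x')$, and $x\vee x'$ is also a maximizer for $H_j(\theta)$. We may thus assume that $d=x'-x\ge0$.

Both kinks of $\psi$ are convex, so a maximizer cannot sit at one. The stationarity conditions for a word $w$ are therefore $(\mathcal Lx)_u=\varphi(w_u-x_u)$, where $\varphi(r)=r\,\mathbf 1_{|r|<1}$. The map $a\mapsto a+\varphi(w_u-a)$ is nondecreasing, so $((I+\mathcal L)d)_u\ge0$ for $u\ne o$. At $o$ we have $(\mathcal Lx)_o=0$ and $(\mathcal Lx')_o=y_j-x'_o$. Hence

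$$
((I+\mathcal L)d)_o=y_j-x_o\ge1/2.
$$

Lemma 4 gives $d_p\ge\omega/2$.

By Lemma 2(3), both maximizers lie in the quadratic part of the term at $p$. Thus $H_{j-1}'(\theta)=2(x_p-\theta)$ and $H_j'(\theta)=2(x'_p-\theta)$. Their difference is $2d_p\ge\omega$, which proves the claim.

Both functions are Lipschitz, so the claim applies almost everywhere on the set where $\Gamma>0$. Once $\Gamma$ is positive, it increases at rate at least $\omega$ up to $\theta_j$. Hence $\Gamma(\theta_j)=g_j$, and the zero set of $\Gamma$ in $[0,\theta_j]$ is an interval $[0,\theta^*]$ with

$$
\theta_{j-1}<\theta_j-g_j/\omega\le\theta^*<\theta_j.
$$

Finally, $H_{j-1}(\theta)+\theta^2$ and $H_j(\theta)+\theta^2$ are convex, because $\psi(r)+r^2$ is. At $\theta^*$, the right derivative of $H_j$ therefore exceeds its left derivative by at least $\omega$. ∎

### 3.4 Staircase streams

*Proof of Proposition 2.* Consecutive bursts of a level are $(m-1)n+1$ steps apart. Linear interpolation turns a maximizer of $w^i$ into a path with gain at least $G(w^i)$. This proves $\max V\ge\max_iG(w^i)$.

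For the converse, Lemma 2(2) gives

$$
3q-100s\le G_i(\rho)-G_i(\rho-1)\le n. \tag{11}
$$

Fix a path. A *hit* is a time at which its $\psi$-term is positive. At a hit on level $i$, the path lies in $(iD-1,iD+11)$. Divide the hits into maximal runs on a single level.

Consider a run on level $i$ from round $\rho'$ to round $\rho''$. Restrict it to that level's positions and extend it constantly to fill the two end bursts. This shows that its gain is at most the value of bursts $\rho',\dots,\rho''$ of $w^i$. By Lemma 2(2), that value is at most

$$
G_i(\rho'')-G_i(\rho'-1)+100s. \tag{12}
$$

We show by induction that the total gain up to the end of a run, on level $i$ in round $\rho$, is at most $G_i(\rho)$. For the first run, extend it constantly back to the start. Suppose the next run begins on level $i'$ in round $\rho'$. By (12), it suffices to show that the energy between the runs is at least

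$$
B=G_i(\rho)-G_{i'}(\rho'-1)+100s.
$$

- If $\rho'\ge\rho+2$, balance and (11) give $B\le1200s-3q<0$.
- If $\rho'=\rho+1$, then $B\le1100s$. The energy is at least $\kappa(D-12)^2/(2mn)\ge s(D-12)^2/4>1100s$.
- If $\rho'=\rho$, then $B\le n+1100s\le2n$. With $k=i'-i\ge1$, the path moves at least $kD/2$ in at most $2kn$ steps. Its energy is at least $\kappa D^2/(8n)\ge nD^2/512>2n$.

This completes the induction. Hence a path whose last hit is on level $i$ gains at most $G(w^i)$.

If that hit precedes the last round, the path falls short of $G(w^i)$ by more than $s$, by (11). If the hit is in the last round but the path ends farther than $D/4$ from $iD$, it spends a further $\kappa(D/4-11)^2/(mn)>s$. A path without hits gains at most $0<\max V-s$. Both assertions follow. ∎

## 4 Pruned parametric algorithm

By Lemma 1, only the last $O(\sqrt\kappa\,L')$ accepted observations have an appreciable effect on the shape of a piece. These observations may be old, and they differ between pieces. The main task is to count them.

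**Definition 4.** A time $u<t$ is *$k$-relevant* at time $t$ if there are $\xi,\alpha\in[-R,R]$ with $|\xi-y_u|\le2$ and

$$
V_t(\alpha)\le V_u(\xi)-\frac{\kappa(\alpha-\xi)^2}{t-u}+k. \tag{13}
$$

In words, some path that is within $k$ of optimal for its endpoint passes near $y_u$ and then travels straight, without counting any later observation.

**Proposition 3.** *If $R\ge2$ and $k\ge\sqrt\kappa$, then at each time at most $O(Rk\log R)$ times are $k$-relevant.*

We prove this in Section 4.1. Set

$$
\eta=\frac\varepsilon{13T},\qquad \zeta=\frac\eta{30\kappa R^2T^3},
$$

and let $X$ be the uniform grid of $\lceil2R/\zeta\rceil+1$ points on $[-R,R]$. The algorithm stores an ordered list of entries $(I,\hat p)$. The intervals $I$ partition $X$, and each $\hat p$ is a quadratic. The list represents the function $\hat f_t$ that equals $\hat p$ on $I$.

**Algorithm 1.** Start with the single entry $(X,0)$. On reading $y_t$:

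1. For $\alpha\in X$, let $\xi(\alpha)$ be the smallest minimizer over $X$ of $\hat f_{t-1}(\xi)+\kappa(\alpha-\xi)^2$. Replace each $I$ by $\{\alpha:\xi(\alpha)\in I\}$, and delete empty entries.
2. Split entries so that each interval lies inside or outside $(y_t-1,y_t+1)$.
3. Update each quadratic by (2), accepting $y_t$ on the inside entries. Round the coefficients to the nearest multiples of $\zeta$.
4. While two adjacent entries satisfy $\operatorname{osc}(\hat p-\hat p')\le5\eta$, unite their intervals and keep the quadratic that is smaller at $0$.
5. Output a minimizer of $\hat f_t$ on $X$.

*Proof of Theorem 2.* The map $\xi(\alpha)$ is nondecreasing, so Step 1 preserves the intervals and their order. Its value at one point is found by minimizing a quadratic on each interval. The new endpoints are then found by binary search. The operation count will thus follow from the bound on the list length.

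For the analysis, attach to each entry its set $S$ of accepted times. These sets are not stored.

*Accuracy.* Let $e_a,e_b,e_d$ bound the errors in the three coefficients, relative to $p_{t,S}$. By (2) and Lemma 1, as long as $e_b\le1$, one step increases them by at most

$$
\zeta,\qquad 2Re_a+\zeta,\qquad 5Re_b+4R^2e_a+\zeta,
$$

respectively. They therefore stay below $T\zeta$, $3RT^2\zeta$ and $20R^2T^3\zeta$. Hence $|\hat p-p_{t,S}|\le\eta$ on $[-R,R]$, and so $\hat f_t\ge f_t-\eta$.

For $\alpha\in[-R,R]$, the minimum in (3) is attained in $[-R,R]$. There the function being minimized is $12\kappa R$-Lipschitz. Steps 1–3 therefore increase $\max_X(\hat f-f)$ by at most $12\kappa R\zeta+(R+1)^2\zeta\le\eta$. Each merge increases it by at most $5\eta$. There are at most $2T$ merges in total, since each step creates at most two entries. Thus

$$
f_t-\eta\le\hat f_t\le f_t+11T\eta\qquad\text{on }X. \tag{14}
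$$

As $\min_Xf_t\le\min f_t+\eta$, the output is $\varepsilon$-optimal.

*Length of the list.* Take $k=\lceil C\sqrt\kappa\,L'\rceil$, so that the bound in Lemma 1 is at most $\eta$. Consider adjacent entries after Step 4, with sets $S$ and $S'$. Since they were not merged, $\operatorname{osc}(p_{t,S}-p_{t,S'})>\eta$. Let $u$ be the latest time at which the sets differ, say $u\in S$. By Lemma 1, fewer than $k$ elements of $S$ are later than $u$.

Choose $\alpha$ in the interval of $S$, and a path $x$ in $[-R,R]$ attaining $p_{t,S}(\alpha)$. By (14), its cost is at most $f_t(\alpha)+1$. Rejecting observation $u$ cannot bring the cost below $f_t(\alpha)$, so $(y_u-x_u)^2\le2$. If $u<t$, then also

$$
V_t(\alpha)-1\le t-p_{t,S}(\alpha)\le V_u(x_u)+(k-1)-\frac{\kappa(\alpha-x_u)^2}{t-u}.
$$

So $u=t$ or $u$ is $k$-relevant.

For each $u$, the entries that accept $u$ are consecutive. This holds at time $u$, and it is preserved when entries are split or deleted. Hence each $u$ distinguishes at most two adjacent pairs. By Proposition 3, the list has $O(Rk\log R)$ entries. Each takes $O(L')$ bits. ∎

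### 4.1 Counting relevant observations

We show that relevant observations of similar age lie near $O(R)$ lines. No line can carry many of them, because a path could follow it and collect them.

*Proof of Proposition 3.* Fix witnesses $(\xi,\alpha)$ for each relevant $u$. Call $t-u$ its *age*, and call the line through $(u,\xi)$ and $(t,\alpha)$ its *chord*. Put $q=\lceil\sqrt\kappa\rceil\le2k$. There are $O(Rk)$ times of age less than $\lceil Rk\rceil$.

*Large ages.* Consider ages at least $A=\lceil\kappa R^2/k\rceil$. Divide these times into $O(R)$ cells according to $y_u$, using intervals of length $1/2$. Suppose a cell has $K>q$ elements, and let $u$ be its earliest.

Starting from $(u,\xi)$, move to $y_u$ in $q$ steps, stay there until time $t-A$, and then move straight to $\alpha$. This takes energy at most $4\kappa/q+4\kappa R^2/A\le8k$. It collects at least $\frac34(K-q)$. By (13), $K=O(k)$.

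*Intermediate ages.* The remaining ages lie in classes $[A,2A)$ with $A=2^i\lceil Rk\rceil\le\kappa R^2/k$. Since $\kappa\le k^2$, there are $O(\log R)$ classes. Fix one and put $w=\sqrt{kA/\kappa}$, so that $1\le w\le R$.

Divide the class into $O(R/w)$ groups according to the position $\mu\in[-R,R]$ of the chord at time $t-A/2$, using intervals of length $w$. Let $u,u'$ be in one group, with chord slopes $v,v'$, and put $\Delta=\alpha'-\alpha$. Straight paths give

$$
V_t(\alpha')\ge V_u(\xi)-\frac{\kappa(\alpha'-\xi)^2}{t-u},\qquad
V_t(\alpha)\ge V_{u'}(\xi')-\frac{\kappa(\alpha-\xi')^2}{t-u'}.
$$

Combining these with (13) for $u$ and $u'$, we obtain

$$
2\Delta(v'-v)\le\Delta^2\Big(\frac1{t-u}+\frac1{t-u'}\Big)+\frac{2k}\kappa\le\frac{2(\Delta^2+w^2)}A.
$$

Substituting $v'-v=2(\Delta-\mu'+\mu)/A$ gives $(\Delta-\mu'+\mu)^2\le w^2+(\mu'-\mu)^2\le2w^2$. Hence

$$
|v'-v|\le3w/A. \tag{15}
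$$

Choose one reference chord in the group, with slope $v^*$. By (15), each observation in the group is within $w+\frac92w+2\le8w$ of that chord. Divide the group into $O(w)$ cells according to this signed offset, using intervals of length $1/2$. The whole class then has $O(R)$ cells.

Suppose a cell has $K>q$ elements. Let $u$ be its earliest, with chord slope $v$. Add to the chord of $u$ two functions that vanish at times $u$ and $t$:

- $h_1$ moves linearly to $y_u-\xi$ in $q$ steps, stays constant until time $t-A$, and returns linearly to zero.
- $h_2$ has slope $v^*-v$ until time $t-A$, and then returns linearly to zero.

The energy of $h_1$ is at most $4\kappa/q+4\kappa/A\le8k$. By (15), that of $h_2$ is at most $18\kappa w^2/A=18k$. Their increments sum to zero, so there is no cross term with the chord. The new path thus uses at most $2(8k+18k)=52k$ more energy than the chord.

Between times $u+q$ and $t-A$, it follows the line of slope $v^*$ through $(u,y_u)$. It therefore collects at least $\frac34(K-q)$. By (13), $\frac34(K-q)\le53k$.

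Each class thus contains $O(Rk)$ relevant times. Summing over the classes proves the proposition. ∎

## 5 Conclusions

For Problem (1), the linear number of pieces allowed by the analysis in [1] can occur on bounded data. Once an error $\varepsilon$ is permitted, the memory falls to $R\sqrt\kappa\log^2(T/\varepsilon)$ bits, up to a factor $O(\log R)$. Under the hypotheses of Theorem 1, no representation or randomization can reduce it below that quantity by more than a factor $O(\log R)$.

The bounds are worst-case, and the absolute constants in the construction are large. We leave open the exact power of $\log R$, the optimal memory for $\varepsilon>R^{-2}$ or $\kappa<1$, and the effect of a sparsity penalty on the states.

## References

1. Bhathena, A., Fattahi, S., Gómez, A., Küçükyavuz, S.: A parametric approach for solving convex quadratic optimization with indicators over trees. arXiv:2404.08178 (2024)
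2. Bhathena, A., Fattahi, S., Gómez, A., Küçükyavuz, S.: Solving convex quadratic optimization with indicators over structured graphs. arXiv:2603.02103 (2026)
3. Braverman, M., Garg, S., Woodruff, D.P.: The coin problem with applications to data streams. In: FOCS (2020)
4. Chen, S., Koehler, F., Moitra, A., Yau, M.: Kalman filtering with adversarial corruptions. arXiv:2111.06395 (2021)
5. Choi, S., Fattahi, S., Gómez, A., Han, S., Lozano, L.: Convexification of mixed-integer quadratic optimization via decision diagrams. arXiv:2608.22815 (2026)
6. Gómez, A.: Outlier detection in time series via mixed-integer conic quadratic optimization. SIAM Journal on Optimization **31**(3), 1897–1925 (2021)
7. Gómez, A., Han, S., Lozano, L.: Real-time solution of quadratic optimization problems with banded matrices and indicator variables. Preprint (2024)
8. Kalman, R.E.: A new approach to linear filtering and prediction problems. Journal of Basic Engineering **82**(1), 35–45 (1960)
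9. Liu, P., Fattahi, S., Gómez, A., Küçükyavuz, S.: A graph-based decomposition method for convex quadratic optimization with indicators. Mathematical Programming **200**(2), 669–701 (2023)
10. Miltersen, P.B., Nisan, N., Safra, S., Wigderson, A.: On data structures and asymmetric communication complexity. Journal of Computer and System Sciences **57**(1), 37–49 (1998)
11. Reid, D.B.: An algorithm for tracking multiple targets. IEEE Transactions on Automatic Control **24**(6), 843–854 (1979)
12. Topkis, D.M.: Minimizing a submodular function on a lattice. Operations Research **26**(2), 305–321 (1978)

## Appendix A: Proof of Lemma 1

The minimizer of $a\xi^2-2b\xi+d+\kappa(\alpha-\xi)^2$ is $\xi=(\kappa\alpha+b)/(a+\kappa)$. Substituting it gives (2). Induction using (9) shows that $0\le a\le1+\sqrt\kappa$ and $|b|\le aR$. In particular, $\xi\in[-R,R]$ whenever $\alpha\in[-R,R]$. The zero path gives $0\le d\le tR^2$.

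For $v\le t$, let $p_v$ and $\tilde p_v$ be the quadratics of $S$ and $S'$ after $v$ steps. Let $a_v$ be the leading coefficient of $p_v$, and put

$$
\rho_v=\frac\kappa{a_{v-1}+\kappa},\qquad D_v=\max_{[-R,R]}|p_v'-\tilde p_v'|.
$$

The coefficient bounds give $D_u\le16\sqrt\kappa R$.

For $v>u$, both quadratics receive the same observation term. Let $\xi$ and $\tilde\xi$ be their minimizers above for a given $\alpha$. Subtracting the two stationarity conditions gives

$$
(p_v'-\tilde p_v')(\alpha)=2\kappa(\tilde\xi-\xi)=\rho_v\,(p_{v-1}'-\tilde p_{v-1}')(\tilde\xi).
$$

Hence $D_v\le\rho_vD_{v-1}$.

Summing $a_v=\rho_va_{v-1}+\mathbf 1_{v\in S}$ over $u<v\le t$ yields

$$
\sum_{v>u}(1-\rho_v)a_{v-1}\ge k-2\sqrt\kappa.
$$

Since $a_{v-1}\le2\sqrt\kappa$, we get $\prod_{v>u}\rho_v\le\exp(1-k/(2\sqrt\kappa))$. The oscillation is at most $2RD_t$, which gives the stated bound. ∎
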